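# An Approximate S-Lemma for copositive relaxation: dimension-free bounds on the Semi-Lagrangian gap under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the duality gap of a non-convex quadratic minimization problem when $m$ convex quadratic constraints are dualized and all others are kept in a convex ground set. For polyhedral ground sets this Semi-Lagrangian bound is a copositive relaxation. The gap is measured in units of the range of the objective over the feasible set. If the constraints have a common centre in the ground set, the worst-case gap is $(2+o(1))\sqrt m$, independently of the dimension and of the number of linear constraints. For constraints in arbitrary position it is $O(\sqrt m)$, once their $m$ linearizations at any Slater point are added to the ground set. With $m-1$ linear cuts no bound in terms of $m$ exists, and for fixed $m$ even a number of cuts exponential in the dimension may leave a gap of $\sqrt m-1$. For co-centred constraints whose Hessians are merely copositive, the worst case is exactly $4m$. Finally, for objectives of degree $d\ge2$ and $m\ge 2$ convex constraints written as $r$-th powers of gauges, $r\ge d$, the worst case is $m^{(d-1)/r}-1$ up to a factor depending only on $d$.

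**Key words:** Copositive matrices, Semi-Lagrangian dual, duality gap, Approximate S-Lemma, quadratically constrained problem, polynomial optimization

## 1 Introduction and basic concepts

### 1.1 Motivation, new results and plan of the paper

Consider
$$z^*:=\inf\{q_0(x):x\in F\},\qquad F:=\{x\in G: q_i(x)\le 0,\ i\in[1:m]\},\tag{1}$$
with a convex *ground set* $G\subseteq\mathbb R^n$, and its *Semi-Lagrangian bound*
$$z_{\rm semi}(G):=\sup_{u\in\mathbb R^m_+}\ \inf_{x\in G}\Big[q_0(x)+\sum_{i=1}^m u_iq_i(x)\Big].\tag{2}$$
For quadratic data and $G=\mathbb R^n$ this is the usual semidefinite bound. Bomze [4] showed that keeping sign constraints in $G$ turns (2) into a copositive problem which dominates the Lagrangian dual, and he characterized its tightness. Further conditions for tightness appear in [5, 9]. We are not aware of an a priori estimate of the error when tightness fails.

The model for such an estimate is the Approximate S-Lemma [3, 16]: for $G=\mathbb R^n$ and $m$ ellipsoids with a common centre, the semidefinite bound is accurate up to a factor $O(\ln m)$. Its proof uses symmetric random vectors, which respect neither sign constraints nor ellipsoids with different centres. In [4, Section 5.1], a counterpart without a common centre is regarded as out of reach. We show that the Semi-Lagrangian bound admits one.

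Throughout we assume that
$$\operatorname{osc}:=\sup_F q_0-\inf_F q_0$$
is finite and positive, and we put
$$\operatorname{gap}(G):=\frac{z^*-z_{\rm semi}(G)}{\operatorname{osc}}.$$
If $\sup_Fq_0=0$, then $1+\operatorname{gap}(G)$ is the approximation ratio $z_{\rm semi}(G)/z^*$. Our results are listed below. In the first three the objective is an arbitrary quadratic, and none of the upper bounds depends on $n$ or $G$.

- For convex quadratic constraints with a common centre in $G$, the worst-case gap is $(2+o(1))\sqrt m$. This value is approached already on the orthant (Theorem 4.1). If the Hessians are only copositive, the worst case is $4m$ (Theorem 2.1).
- For convex quadratic constraints in arbitrary position, the gap is at most $(32+o(1))\sqrt m$ after adding their linearizations at any Slater point to $G$ (Theorem 4.2).
- No smaller number of linear cuts yields a bound in terms of $m$. No number of cuts that is independent of $n$ improves the order $\sqrt m$ (Theorems 5.1 and 5.2).
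- The square root is the case $d=r=2$ of the law $m^{(d-1)/r}-1$, where $d$ is the degree of the objective and the constraints are $r$-th powers of gauges (Theorem 6.1).

The closest quantitative results concern $G=\mathbb R^n$. Fu, Luo and Ye [11] approximate (1) relative to the range, with a factor of order $m^2$ in which linear inequalities must be counted too. Tseng [19] analysed the semidefinite bound for ellipsoids in arbitrary position. Hsia, Wang and Xu [12] improved his factor to $O(\sqrt m/(1-\gamma)^2)$, where $\gamma<1$ measures the eccentricity of a given interior point. Their factor is unbounded as $\gamma\to1$, and its square root comes from rank reduction in the semidefinite cone, which does not preserve complete positivity.

Linearized constraints were used for two ellipsoids, the Celis–Dennis–Tapia (CDT) problem, in [6, 10]; see [8] for recent strengthenings by products of constraints. Our starting point, the description of a dual bound by $m+1$ points, is classical [1, 13], and the sampling arguments are in the tradition of randomized rounding [18]. The main new tool is a trace inequality for packing polyhedra.

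All estimates concern the exact bound (2), which in general is NP-hard to evaluate. We make no corresponding claim for its tractable approximations.

Section 2 collects preparations and treats copositive Hessians. Section 3 proves the trace inequality, and Section 4 deduces the main theorems. Section 5 is devoted to the number of cuts, and Section 6 to higher degrees.

### 1.2 Notation and terminology

We write $[k:m]=\{k,\dots,m\}$, $e_j$ for the unit vectors, $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For symmetric matrices, $Q[x]:=x^\top Qx$ and $\langle Q,X\rangle:=\operatorname{trace}(QX)$. A matrix $Q$ is *copositive* if $Q[x]\ge0$ on $\mathbb R^n_+$. The cone of *completely positive* matrices, of the form $WW^\top$ with $W$ entrywise nonnegative, is denoted by $\mathcal C$.

If $q_i$ is quadratic, $Q_i$ is the matrix of its quadratic part, and $M_i$ is the symmetric matrix with $q_i(x)=M_i[(1,x)]$, its rows being indexed from zero. A *gauge* is a convex, positively homogeneous function $g:\mathbb R^n\to\mathbb R_+$; it need not be symmetric. A *Slater point* is a point $p\in G$ with $q_i(p)<0$ for all $i\in[1:m]$. A *cut* is a linear inequality valid on $F$. Adding cuts to $G$ changes neither $z^*$ nor $\operatorname{osc}$.

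## 2 Semi-Lagrangian duality over a convex ground set

### 2.1 Mixtures and the conic form

Call a finitely supported random vector $\xi$ in $G$ a *feasible mixture* if $\mathbb E\,q_i(\xi)\le0$ for all $i\in[1:m]$. Every feasible mixture satisfies
$$z_{\rm semi}(G)\le\mathbb E\,q_0(\xi).\tag{3}$$
The converse is well known and holds for arbitrary functions $q_i$.

**Lemma 2.1** *If there is a Slater point, then $z_{\rm semi}(G)$ is the infimum of $\mathbb E\,q_0(\xi)$ over the feasible mixtures with at most $m+1$ atoms. If this value is finite, the supremum in (2) is attained.*

**Proof.** Minimizing over all feasible mixtures is a convex problem in the law of $\xi$. It satisfies Slater's condition, and its Lagrangian dual is (2). This gives equality and dual attainment. For fixed atoms, the best weights solve a linear program with $m+1$ constraints besides nonnegativity. A basic optimal solution has at most $m+1$ positive weights. □

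**Proposition 2.1** *Let all $q_i$ be quadratic, and let $G=\{x:L(1,x)\ge0\}$, where the top row of the matrix $L$ is $(1,0,\dots,0)$. If there is a Slater point, then*
$$z_{\rm semi}(G)=\inf\big\{\langle M_0,X\rangle: X\succeq0,\ LXL^\top\in\mathcal C,\ X_{00}=1,\ \langle M_i,X\rangle\le0,\ i\in[1:m]\big\}.\tag{4}$$

**Proof.** The second moment matrix of $(1,\xi)$ is feasible in (4) for every feasible mixture. By Lemma 2.1, the infimum is thus at most $z_{\rm semi}(G)$.

Conversely, let $X=VV^\top$ be feasible, and write $LXL^\top=WW^\top$ with $W\ge0$. After padding $V$ and $W$ with zero columns, there is an orthogonal $U$ with $LVU=W$. Hence $X$ is a sum of matrices $zz^\top$ with $Lz\ge0$. Each such $z$ lies in the closed cone generated by $\{1\}\times G$. If $q_0+\sum_iu_iq_i\ge y$ on $G$ with $u\ge0$, it follows that $(M_0+\sum_iu_iM_i)[z]\ge yz_0^2$. Summation gives $\langle M_0,X\rangle\ge y$. □

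For $G=\mathbb R^n_+$, problem (4) is the copositive relaxation of [4, Section 4] without linear equations. For $G=\{x\ge0:Ax=a\}$ it is Burer's relaxation [7], in the form with quadratic inequalities studied in [4, Section 6].

### 2.2 A first estimate: copositive Hessians

**Theorem 2.1** *Let $0\in G$, let $q_0$ be quadratic, and let $q_i(x)=Q_i[x]-1$ with $Q_i[x]\ge0$ on $G$ for $i\in[1:m]$. Then $\operatorname{gap}(G)\le4m$. For every $m$ the constant is best possible, already for $G=\mathbb R^m_+$.*

**Proof.** Normalize to $z^*=0$ and $\operatorname{osc}=1$. Let $x\in G\setminus F$ and $g:=\max_{i\ge1}\sqrt{Q_i[x]}>1$. The quadratic $\varphi(s):=q_0(sx/g)$ maps $[0,1]$ into $[0,1]$. Interpolation at $0,\frac12,1$ gives
$$q_0(x)=(2g-1)(g-1)\varphi(0)-4g(g-1)\varphi(\tfrac12)+g(2g-1)\varphi(1)\ge-4g^2 .$$
Thus $q_0(x)+4\sum_{i\ge 1}Q_i[x]\ge0$ on all of $G$, and $u=4e$ yields $z_{\rm semi}(G)\ge-4m$.

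For sharpness take $q_0(x)=\sum_j(x_j-x_j^2)$ and $Q_i=e_ie_i^\top+\mu(ee^\top-I)$ with $\mu>0$. Then $F\subseteq[0,1]^m$ and $z^*=0$. As $\mu\to\infty$, the compact set $F$ decreases to the union of the segments $[0,e_j]$, so $\operatorname{osc}\to\frac14$. For $R^2\ge m$, put weight $R^{-2}$ on each $Re_j$ and the remaining weight on $0$. This mixture is feasible, and its value tends to $-m$ as $R\to\infty$. □

Dualizing the sign constraints destroys every estimate of this kind. For example, minimize $-(x_1-x_2)^2$ subject to $x\ge0$ and $(x_1+x_2)^2\le1$. The full Lagrangian bound is $-\infty$, whereas $z_{\rm semi}(\mathbb R^2_+)=z^*=-1$.

### 2.3 Covariances

To exploit convexity of the constraints, define for a symmetric matrix $Q$ and a convex set $S$
$$\omega(Q,S):=\sup\{|\langle Q,\operatorname{Cov}\xi\rangle|:\ \xi\text{ a finitely supported random vector in }S\}.$$
For quadratic $q_0$ we have
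$$\mathbb E\,q_0(\xi)=q_0(\mathbb E\xi)+\langle Q_0,\operatorname{Cov}\xi\rangle,\qquad\text{so}\qquad\omega(Q_0,F)\le\operatorname{osc}\ \text{ if $F$ is convex}.\tag{5}$$
Uniform distributions on two points show that
$$|Q[x-y]|\le4\,\omega(Q,S)\qquad\text{for }x,y\in S.\tag{6}$$
If an affine map $t\mapsto b+Vt$ sends $T$ into $S$, then
$$\omega(V^\top QV,T)\le\omega(Q,S).\tag{7}$$

## 3 A trace inequality for packing polyhedra

**Theorem 3.1** *There are numbers $\gamma_N\le4N$ with $\gamma_N=(2+o(1))\sqrt N$ and the following property. Let $A$ be a nonnegative $N\times N$ matrix whose rows have Euclidean norm at most one, and let $T:=\{t\in\mathbb R^N_+:At\le e\}$. Then every symmetric $H$ satisfies*
$$|\operatorname{trace}H|\le\gamma_N\,\omega(H,T).$$

**Proof.** By homogeneity it suffices to bound $|\operatorname{trace}H|$ when $\omega(H,T)\le1$. Since $0$ and all $e_j$ lie in $T$, (6) gives $|H_{jj}|\le4$ and $|H[e_j-e_k]|\le4$. Hence $|H_{jk}|\le6$ for all $j,k$, and $|\operatorname{trace}H|\le4N$. From now on $N$ is large; all estimates are uniform in $A$ and $H$.

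*Step 1: a test for partial traces.* Let $J\subseteq[1:N]$ and $\theta,\tau\in(0,1)$. Put $t:=\tau\sum_{j\in J}\delta_je_j$, with independent Bernoulli variables $\delta_j$ of mean $\theta$. We claim that
$$\mathbb P(t\notin T)\le N^{-3}\quad\Longrightarrow\quad\Big|\sum_{j\in J}H_{jj}\Big|\le\frac{1+18/N}{\tau^2\theta(1-\theta)}.\tag{8}$$
Indeed, $\langle H,\operatorname{Cov}t\rangle=\tau^2\theta(1-\theta)\sum_{j\in J}H_{jj}$. Replace $t$ by $0$ whenever $t\notin T$. The new vector lies in $T$. As all coordinates are in $[0,1]$, each covariance entry changes by at most $3N^{-3}$. The inner product with $H$ therefore changes by at most $18/N$, which proves (8).

We shall verify the hypothesis of (8) by exponential moments. Suppose that zero-one variables $\delta_j$ are revealed successively, and that each equals one with conditional probability at most $\pi$. For $c_j\ge0$ and $s>0$, successive conditioning gives
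$$\mathbb E\exp\Big(s\sum_jc_j\delta_j\Big)\le\exp\Big(\pi\sum_j(\exp(sc_j)-1)\Big).\tag{9}$$

*Step 2: exceptional columns.* Put $\eta:=N^{-1/20}$. Call an entry of $A$ *heavy* if it exceeds $\eta$, and *light* otherwise. Two distinct columns *clash* if both are heavy in some common row. A row has at most $N^{1/10}$ heavy entries, so there are at most $N^{6/5}$ ordered clashing pairs. Let $D$ be the set of columns that clash with more than $\Delta:=N^{3/10}$ others. Then $|D|\le N^{9/10}$.

Apply Step 1 with $J=D$, $\theta=N^{-9/20}$ and $\tau=1/(5\ln N)$. By the Cauchy–Schwarz inequality, $\theta\sum_{j\in D}A_{ij}\le1$. Since $\exp(c)-1\le2c$ on $[0,1]$, inequality (9) with $s=1$ gives
$$\mathbb P\Big(\sum_{j\in D}A_{ij}\delta_j>5\ln N\Big)\le\exp(2)\,N^{-5}.$$
A union bound over the rows allows us to use (8), and so
$$\Big|\sum_{j\in D}H_{jj}\Big|=O(N^{9/20}\ln^2N)=o(\sqrt N).\tag{10}$$

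*Step 3: the remaining columns.* Put
$$K:=\lceil N^{2/5}\rceil,\qquad\theta:=\frac{K-\Delta}{\sqrt N},\qquad\tau:=\frac1{\sqrt2+2\eta^{1/4}}.$$
Go through the columns outside $D$ in order. Give each a colour from $[1:K]$, chosen uniformly among the colours not used by earlier columns that clash with it. At least $K-\Delta$ colours are available. Independently of everything else, mark the column with probability $\theta$.

Fix a colour and a row $i$, and let $\delta_j$ indicate that column $j$ has this colour and is marked. Given the past, $\delta_j=1$ has probability at most $\theta/(K-\Delta)=N^{-1/2}$. Let $\alpha$ be the largest heavy entry of the row, or zero if there is none, and let $\beta$ be the Euclidean norm of its light entries. Then $\alpha^2+\beta^2\le1$, so $\alpha+\beta\le\sqrt2$.

Clashing columns have different colours, so heavy entries contribute at most $\alpha$ to $\sum_jA_{ij}\delta_j$. Let $Y$ be the contribution of the light entries. These entries sum to at most $\beta\sqrt N$. Use (9) with $s=\eta^{-1/2}$, together with $\exp(y)-1\le y+y^2$ on $[0,1]$. This gives $\mathbb E\exp(sY)\le\exp(s(1+\eta^{1/2})\beta)$, and therefore
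$$\mathbb P(Y>\beta+2\eta^{1/4})\le\exp(-\eta^{-1/4})=\exp(-N^{1/80}).$$
Outside an event of probability $NK\exp(-N^{1/80})\le N^{-3}$, we thus have $\tau\sum_jA_{ij}\delta_j\le1$ for all rows and all colours.

By averaging, there is a colouring for which this event has conditional probability at most $N^{-3}$. Given the colouring, the marks are still independent, so (8) applies to each colour class. Summing over the classes yields
$$\Big|\sum_{j\notin D}H_{jj}\Big|\le\frac{K(1+18/N)}{\tau^2\theta(1-\theta)}=(2+o(1))\sqrt N .$$
Together with (10) this proves the theorem. □

## 4 Approximate S-Lemmas for the Semi-Lagrangian bound

Put $\kappa_m:=\gamma_{m+1}+4$. Then $\kappa_m\le4m+8$ and $\kappa_m=(2+o(1))\sqrt m$. In this section $q_0$ is an arbitrary quadratic.

### 4.1 Constraints with a common centre

We place the centre at the origin.

**Lemma 4.1** *Let $0\in G$, let $g_1,\dots,g_m$ be gauges, and let $S:=\{x\in G:g_i(x)\le1,\ i\in[1:m]\}$. Suppose that $\xi$ has at most $m+1$ atoms, all in $G$, and that $\mathbb E\,g_i(\xi)^2\le1$ for all $i$. Then every symmetric $Q$ satisfies*
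$$|\langle Q,\operatorname{Cov}\xi\rangle|\le\kappa_m\,\omega(Q,S).$$

**Proof.** Let $x_0,\dots,x_m$ be the atoms and $\lambda_0,\dots,\lambda_m$ their weights, some possibly zero. Let $V$ have the columns $\sqrt{\lambda_j}\,x_j$, and put
$$A_{0j}:=\sqrt{\lambda_j},\qquad A_{ij}:=\sqrt{\lambda_j}\,g_i(x_j)\quad(i\in[1:m]).$$
All rows of $A$ have norm at most one.

Let $t\ge0$ and $At\le e$. Row zero shows that $Vt$ is a convex combination of $0$ and the atoms, so $Vt\in G$. Sublinearity gives $g_i(Vt)\le(At)_i\le1$. Thus $Vt\in S$, and Theorem 3.1 together with (7) yields
$$|\mathbb E\,Q[\xi]|=|\operatorname{trace}(V^\top QV)|\le\gamma_{m+1}\,\omega(Q,S).$$
By Jensen's inequality $\mathbb E\xi\in S$, so $|Q[\mathbb E\xi]|\le4\omega(Q,S)$ by (6). The claim follows from $\langle Q,\operatorname{Cov}\xi\rangle=\mathbb E\,Q[\xi]-Q[\mathbb E\xi]$. □

**Theorem 4.1**

(a) *Let $0\in G$ and $q_i=g_i^2-1$ with gauges $g_i$, for instance $q_i(x)=Q_i[x]-1$ with $Q_i\succeq0$. Then $\operatorname{gap}(G)\le\kappa_m=(2+o(1))\sqrt m$.*

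(b) *For every $m$ there is such a problem with quadratic constraints, $G=\mathbb R^m_+$ and $\operatorname{gap}(G)\ge2\sqrt m-3$.*

**Proof.** (a) The origin is a Slater point. A feasible mixture with at most $m+1$ atoms has $\mathbb E\xi\in F$. By (5) and Lemma 4.1, $\mathbb E\,q_0(\xi)\ge z^*-\kappa_m\operatorname{osc}$. Now apply Lemma 2.1.

(b) Let $q_0(x)=-\|x\|^2$ and $q_i(x)=(a_i^\top x)^2-1$, with the unit vectors
$$a_i:=\frac{e_i+e/\sqrt m}{\sqrt{2+2/\sqrt m}}.$$
The uniform distribution on the points $\sqrt m\,e_j$ is a feasible mixture of value $-m$. On the other hand, every $x\in F$ satisfies
$$\|x\|^2\le\|x\|_\infty\|x\|_1\le\frac{\sqrt m}4\Big(\|x\|_\infty+\frac{\|x\|_1}{\sqrt m}\Big)^2\le\frac{\sqrt m+1}2 .$$
Since $\operatorname{osc}=-z^*$, (3) gives $1+\operatorname{gap}(G)\ge2m/(\sqrt m+1)\ge2\sqrt m-2$. □

In terms of multipliers, the result reads as follows.

**Corollary 4.1** *Let $Q_1,\dots,Q_m\succeq0$ and let $B$ be copositive. Suppose that $B[x]\le1$ whenever $x\ge0$ and $Q_i[x]\le1$ for all $i$. Then there is $u\in\mathbb R^m_+$ such that*
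$$\sum_iu_iQ_i-B\ \text{ is copositive}\qquad\text{and}\qquad\sum_iu_i\le1+\kappa_m=(2+o(1))\sqrt m .$$
*The constant $2$ cannot be decreased.*

**Proof.** Take $q_0(x)=-B[x]$ and $G=\mathbb R^n_+$. The inner infimum in (2) equals $-\sum_iu_i$ if $\sum_iu_iQ_i-B$ is copositive, and $-\infty$ otherwise. For $B\ne0$ we have $0<\operatorname{osc}=-z^*\le1$, so Theorem 4.1(a) and dual attainment give $u$. Sharpness follows from Theorem 4.1(b). □

### 4.2 Arbitrary position: one cut per constraint

For a Slater point $p$ define
$$\ell_i(x):=-q_i(p)-\nabla q_i(p)^\top(x-p),\qquad G_p:=\{x\in G:\ell_i(x)\ge0,\ i\in[1:m]\}.$$
If $q_i$ is convex, then $\ell_i\ge-q_i$, so the inequalities $\ell_i\ge0$ are cuts. They are vacuous when $p$ is a common centre.

**Theorem 4.2** *Let $q_1,\dots,q_m$ be convex quadratics and let $p$ be any Slater point. Then*
$$\operatorname{gap}(G_p)\le16\,\kappa_m=(32+o(1))\sqrt m .$$

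**Proof.** Translate so that $p=0$; then $q_i(x)=Q_i[x]-\ell_i(x)$. Let $\xi$ be a feasible mixture in $G_p$ with at most $m+1$ atoms. Its mean $\bar x$ lies in $F$. Put
$$c_i:=\ell_i(\bar x)+2\ell_i(0)>0,\qquad S:=\{x\in G_p:Q_i[x]\le c_i,\ i\in[1:m]\}.$$
Feasibility of $\xi$ gives $Q_i[\bar x]\le\mathbb E\,Q_i[\xi]\le\ell_i(\bar x)\le c_i$. Hence Lemma 4.1 applies to the ground set $G_p$ and the gauges $\sqrt{Q_i[x]/c_i}$, and it gives
$$|\langle Q_0,\operatorname{Cov}\xi\rangle|\le\kappa_m\,\omega(Q_0,S).$$

For $x\in S$ let $y:=\frac14x+\frac14\bar x\in G_p$. The triangle inequality gives $Q_i[y]\le c_i/4$. The cut $\ell_i(x)\ge0$ gives
$$\ell_i(y)=\tfrac14\ell_i(x)+\tfrac14\ell_i(\bar x)+\tfrac12\ell_i(0)\ge c_i/4 .$$
Thus $y\in F$. By (7) and (5), $\omega(Q_0,S)\le16\,\omega(Q_0,F)\le16\operatorname{osc}$. Consequently $\mathbb E\,q_0(\xi)\ge z^*-16\kappa_m\operatorname{osc}$, and Lemma 2.1 completes the proof. □

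The point $p$ may be arbitrarily close to the boundary of $F$, and the cuts do not depend on the objective. For $G=\mathbb R^n$, the completely positive block in (4) has order only $m+1$.

**Corollary 4.2** *In Theorem 4.2 let $G=\mathbb R^n$ and $m\le3$. Then $z_{\rm semi}(G_p)$ is the value of the Shor relaxation strengthened by the linearized products $\ell_i\ell_j\ge0$, $i<j$. For a strictly feasible CDT problem, one additional linear inequality thus bounds the gap by an absolute constant.*

**Proof.** Up to order four, a positive-semidefinite matrix with nonnegative entries is completely positive [15]. In (4), the matrix $LXL^\top$ is positive-semidefinite. If $(1,\bar x)$ is the top row of $X$, then the top row of $LXL^\top$ is $(1,\ell_1(\bar x),\dots,\ell_m(\bar x))$. It is nonnegative, because the Shor constraints and convexity imply $\bar x\in F$. The remaining off-diagonal entries are the linearized products. □

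**Example.** The order $\sqrt m$ in Theorem 4.2 occurs for $G=\mathbb R^k$ as well, whichever $p$ is chosen. Minimize $-\|x\|^2$ under the $m=2k+1$ constraints $-x_j\le0$, $x_j^2\le1$ and $e^\top x\le\sqrt k$. Then $z^*\ge-\sqrt k$. Any Slater point has $p_j\le2/\sqrt k$ for at least $k/2$ indices. The corresponding points $\frac14\sqrt k\,e_j$ lie in $G_p$, and their uniform mixture is feasible with value $-k/16$. So $\operatorname{gap}(G_p)\ge\sqrt k/16-1$.

## 5 How many linear cuts are useful?

### 5.1 Fewer than $m$ cuts give no estimate

**Theorem 5.1** *For every $m\ge2$ and $\Gamma>0$ there is a quadratic problem with $G=\mathbb R^{m-1}$ and $m$ strictly feasible ball constraints such that $\operatorname{gap}(G')>\Gamma$ whenever $G'$ is defined by at most $m-1$ cuts.*

**Proof.** Let the unit vectors $a_1,\dots,a_m$ be the vertices of a regular simplex centred at the origin. For $0<\varepsilon\le1$ put
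$$q_0(x)=-\|x\|^2,\qquad q_i(x)=\varepsilon\|x\|^2+a_i^\top x-1 .$$
The set $F$ contains the ball of radius $\frac12$ about the origin. It lies in the simplex $\{x:a_i^\top x\le1\text{ for all }i\}$, whose circumradius is $m-1$. Hence $\operatorname{osc}=-z^*\le(m-1)^2$.

A nonempty polyhedron in $\mathbb R^{m-1}$ given by at most $m-1$ inequalities has a unit recession direction $w$. Thus $G'$ contains $-w/2$ and $2w/\varepsilon$. The mixture of these two points with mean zero has $\mathbb E\|\xi\|^2=1/\varepsilon$, so it is feasible. By (3),
$$1+\operatorname{gap}(G')\ge\frac1{\varepsilon(m-1)^2}.$$
Now choose $\varepsilon$ small. □

In particular, the Shor bound itself admits no estimate in terms of $m$ alone.

### 5.2 Exponentially many cuts do not improve the order

**Theorem 5.2** *For all integers $m,b\ge1$ there is a quadratic problem in $n=m(b+1)$ variables, with a polytope $G$ and $m$ co-centred convex quadratic constraints, such that $\operatorname{gap}(G')\ge\sqrt m-1$ whenever $G'$ arises from $G$ by adding fewer than $\exp(b/(2m))$ cuts.*

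**Proof.** The variables are $t\in\mathbb R^m$ and $y_1,\dots,y_m\in\mathbb R^b$. With $\rho:=\sqrt{m/b}$ put
$$G:=\{(t,y):e^\top t\le1,\ \|y_i\|_\infty\le\rho t_i,\ i\in[1:m]\},$$
and let $q_i:=\|y_i\|^2-1$ and $q_0:=-\sum_i\|y_i\|^2$. On $F$ we have $\|y_i\|^2\le\|y_i\|\le\sqrt m\,t_i$. Hence $\operatorname{osc}=-z^*\le\sqrt m$.

Fix $i$ and restrict attention to points with $t=e_i$ and $y_j=0$ for $j\ne i$. There each cut takes the form $a^\top y_i\le c$, and it is valid on the intersection of the cube $[-\rho,\rho]^b$ with the unit ball. The support function of this intersection is the infimal convolution of the two support functions, and the infimum is attained. So we may write
$$a=a'+a''\qquad\text{with}\qquad\rho\|a'\|_1+\|a''\|\le c .$$
For a uniformly random $\sigma\in\{\pm1\}^b$, Hoeffding's inequality gives
$$\mathbb P(\rho\,a^\top\sigma>c)\le\mathbb P\big(\rho\,(a'')^\top\sigma>\|a''\|\big)\le\exp(-b/(2m)).$$
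By a union bound, $G'$ contains a point with $y_i=\rho\sigma$, hence $\|y_i\|^2=m$, and with $y_j=0$ for $j\ne i$. The uniform mixture of these $m$ points is feasible and has value $-m$. □

The projection of a polyhedron with $k$ inequalities has at most $2^k$ facets. So in this example, even an added linear system with auxiliary variables needs $\Omega(n/m^2)$ inequalities to push the gap below $\sqrt m-1$. Systems whose size grows with $n$ can make the gap arbitrarily small, by the construction in [2].

## 6 Higher degrees

Every closed convex set with the origin in its interior has the form $\{x:g(x)^r\le1\}$ for a gauge $g$, and the exponent $r$ is a modelling choice. The idea of reducing duality gaps by taking powers goes back at least to [14]. We now determine its worst-case effect.

Let $\Gamma(m,d,r)$ be the supremum of $\operatorname{gap}(G)$ over all dimensions, all convex $G\ni0$, all constraints $q_i=g_i^r-1$ with gauges $g_1,\dots,g_m$, and all polynomial objectives of degree at most $d$. Below, $C_d$ denotes constants that depend only on $d$.

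**Theorem 6.1** *For $m\ge2$, $d\ge2$ and real $r\ge d$,*
$$m^{(d-1)/r}-1\ \le\ \Gamma(m,d,r)\ \le\ C_d\big(m^{(d-1)/r}-1\big).$$

Covariances are replaced here by a symmetrization argument familiar from Boolean complexity [17].

**Lemma 6.1** *Let $f=f(0)+f_1+\dots+f_d$, with $f_h$ homogeneous of degree $h$. Suppose that $0\le f(\sum_jt_jv_j)\le1$ for all $t\in[0,\frac1{16}]^k$. Then $\sum_{j=1}^k|f_h(v_j)|\le C_d$ for all $h\in[1:d]$.*

**Proof.** Fix $J\subseteq[1:k]$ and $s\in[0,\frac1{16}]$, and let the $\delta_j$ be independent Bernoulli variables of mean $\theta$. Then $\mathbb E f(s\sum_{j\in J}\delta_jv_j)$ is a polynomial of degree at most $d$ in $\theta$ which maps $[0,1]$ into $[0,1]$. Its derivative at zero is
$$\sum_{j\in J}\big(f(sv_j)-f(0)\big)=\sum_{h=1}^ds^h\sum_{j\in J}f_h(v_j).$$
All norms on the univariate polynomials of degree at most $d$ are equivalent, so this derivative is bounded by $C_d$ in absolute value. The same fact, applied in the variable $s$, bounds each coefficient $\sum_{j\in J}f_h(v_j)$. Finally choose $J$ according to the sign of $f_h(v_j)$. □

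**Proof of Theorem 6.1.** Put $R:=m^{1/r}$, so that $1<R\le\sqrt m$.

For the lower bound take $G=\{x\in\mathbb R^m_+:e^\top x\le R\}$, $g_i(x)=|x_i|$ and $q_0(x)=-\sum_jx_j^d$. Then $\operatorname{osc}=-z^*\le R$. The uniform mixture of the points $Re_j$ is feasible and has value $-R^d$.

For the upper bound, normalize the objective to a polynomial $f$ with $z^*=0$ and $\operatorname{osc}=1$. Let $\xi$ be a feasible mixture with at most $m+1$ atoms. By Lemma 2.1 it suffices to prove $\mathbb Ef(\xi)\ge-C_d(R^{d-1}-1)$.

*Case $R\le2$.* For $x\in G$ let $g(x):=\max\{1,g_1(x),\dots,g_m(x)\}$. The polynomial $s\mapsto f(sx/g(x))$ maps $[0,1]$ into $[0,1]$, so its coefficients are bounded by $C_d$. Comparing its values at $1$ and at $g(x)$ gives $f(x)\ge-C_d(g(x)^d-1)$. Moreover $\mathbb E\,g(\xi)^r\le m+1\le m^2$, so $\mathbb E\,g(\xi)^d\le R^{2d}$. The claim follows because $R^{2d}-1\le C_d(R^{d-1}-1)$ for $R\in[1,2]$.

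*Case $R>2$.* Split each atom of weight $\lambda$ into $\lceil m\lambda\rceil$ copies of equal weight. This gives points $x_1,\dots,x_N$ with $m\le N\le3m$ and weights $0<\lambda_j\le1/m$. Put
$$v_j:=\lambda_j^{1/r}x_j,\qquad A_{0j}:=\lambda_j^{1/r},\qquad A_{ij}:=g_i(v_j)\quad(i\in[1:m]).$$
Then $\sum_jA_{ij}^r\le1$ for all $i\in[0:m]$. As in Lemma 4.1, $t\ge0$ and $At\le e$ imply $\sum_jt_jv_j\in F$. In particular, Lemma 6.1 gives $|f_h(v_j)|\le C_d$ for each $j$.

Fix a row $i$ and let $a:=A_{ij}$ for a uniformly random $j$. Then $0\le a\le1$ and $\mathbb E\,a^r\le R^{-r}$. Put $s:=\frac12\ln m$. The function $(\exp(sy)-1)/y^r$ is a sum of powers of $y$ with positive coefficients, so it is convex in $\ln y$. On $[1/R,1]$ it is therefore at most the sum of its two endpoint values. Treating $a\le1/R$ by monotonicity, we obtain in all cases
$$\exp(sa)-1\le\big(\exp(s/R)-1\big)(1+R^ra^r)+\sqrt m\,a^r .$$
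Taking expectations and using $R\le\sqrt m$ gives
$$\mathbb E\exp(sa)\le1+2\big(\exp(s/R)-1\big)+m^{-1/2}\le\exp(2s/R)\,(1+1/R).$$

Draw $k:=\lceil R\rceil\le2R$ indices $j_1,\dots,j_k$ independently and uniformly. By the last estimate,
$$\mathbb P\Big(\sum_{\nu=1}^kA_{ij_\nu}>16\Big)\le\exp(4s+2-16s)=\exp(2)\,m^{-6}.$$
Since $m>4$, the probability that this happens for some $i\in[0:m]$ is at most $1/k$. Outside this event, Lemma 6.1 gives $\sum_\nu|f_h(v_{j_\nu})|\le C_d$. Inside it, the sum is at most $kC_d$. Taking expectations, we find
$$\sum_{j=1}^N|f_h(v_j)|\le\frac{2C_dN}{k}\le\frac{6C_d\,m}{R}.$$
Finally, $\lambda_j^{1-h/r}\le R^d/m$ for $h\le d\le r$. After enlarging $C_d$, it follows that
$$\mathbb Ef(\xi)=f(0)+\sum_{h=1}^d\sum_{j=1}^N\lambda_j^{1-h/r}f_h(v_j)\ge-C_dR^{d-1}.$$
As $R^{d-1}\le2(R^{d-1}-1)$, the proof is complete. □

Thus, for fixed $d$ and $0<\varepsilon\le1$, an exponent $r$ of order $\varepsilon^{-1}\ln m$ is necessary and sufficient for a worst-case gap of at most $\varepsilon$.

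## 7 Conclusion and outlook

The Approximate S-Lemma extends to arbitrary convex ground sets and, with one linear cut per constraint, to strictly feasible convex quadratic constraints in arbitrary position. When the error is measured against the range of the objective, the logarithm is replaced by $\sqrt m$. Linear constraints kept in the ground set do not enter the estimate, and both the order $\sqrt m$ and the number of cuts are optimal.

Among the questions left open are:

- to find the best leading constant in Theorem 4.2, which lies between $2$ and $32$;
- to determine the worst case for $G=\mathbb R^k_+\times\mathbb R^{n-k}$ as a function of both $k$ and $m$;
- to identify further classes of non-convex constraints, beyond those of Theorem 2.1, with a dimension-free gap.
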